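# A Normal Averaging Theorem for Identification Beliefs in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beliefs about endogeneity, instrument invalidity and measurement error are usually justified by calculations with normal variables. They are then applied to skewed data, with flexible or binned controls, in samples that have passed several selection rules. We show when this step is valid. Take any linear model with independent log-concave shocks, any number of threshold, probit or logit selection rules, and any set of controls. Its conditional covariance matrix and its nonparametric regression slopes are averages, or limits of averages, of those in normal models with the same coefficients. A sign restriction therefore holds in all such models if and only if it holds in the normal ones, and this can be decided by a finite calculation. Log-concavity cannot be weakened. In a normal population, selecting on or binning $J$ variables yields a weighted average of the $2^J$ regressions that control for subsets of them. The same method shows that the posterior mean under interval beliefs about moment violations is a weighted average of just-identified instrumental variables estimands.

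> *"Everybody believes in the law of errors, the experimenters because they think it is a mathematical theorem, the mathematicians because they think it is an experimental fact."*
> — Gabriel Lippmann, as reported by Poincaré

## 1 Introduction

An identification belief has to come from somewhere. DiTraglia and García-Jimeno (2021) show how much can be learned from sign and interval restrictions in the model

$$y=\beta T^*+\mathbf x'\boldsymbol\delta+u,\qquad T^*=\pi z+\mathbf x'\boldsymbol\eta+v,\qquad T=T^*+w, \tag{1}$$

where the treatment $T^*$ is endogenous, its measure $T$ is noisy, and the instrument $z$ may be invalid. They take the restrictions as given. In practice a researcher derives them from an account of the mechanism: ability raises both schooling and wages, only those with good offers work, a test score is a noisy proxy for ability.

The derivation is nearly always a calculation with partial covariances. It treats selecting on a variable, or controlling for a crude version of it, as a weaker form of controlling for it linearly. This has a clear justification for one normal variable. It has lacked one for several variables or for non-normal shocks. Conditional means are then nonlinear, conditional covariances change from point to point, and the selection rules interact.

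We supply the justification. Suppose that the shocks are independent and log-concave, and that each selection probability is log-concave in a linear index. Form a *normal companion* of the model by keeping every coefficient, making the shocks normal, and replacing each selection rule with a noisy control for its index. Companions differ only in their variances. Theorem 1 shows that the true conditional covariance matrix lies in the closed convex hull of the companions' covariance matrices. The same holds for the matrix of nonparametric regression slopes. There is no restriction on the number of latent variables, controls or selection rules, and the system may contain feedback.

The result does not come from writing each shock as a scale mixture of normals. A uniform density is no such mixture, and neither is a threshold rule. The averaging holds for the moments of the whole system, and we obtain it from an integral in three times as many dimensions.

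This paper contributes to a long literature on the direction of bias. The Pearson–Lawley formulas (Lawley, 1943) express covariances after selection in terms of the post-selection covariance matrix of the indices, which Tallis (1961) computes under normality. Goldberger (1981, 1983) and Heckman and Honoré (1990) sign selection effects for a single index, using normality or log-concavity. Ogburn and VanderWeele (2013) treat one coarsened confounder, while Jiang and Ding (2016) and Nguyen, Dafoe and Ogburn (2016) treat binary variables. VanderWeele and Robins (2010) give sign rules for monotone causal graphs. Draisma, Sullivant and Talaska (2013) and Peña (2020) give formulas for partial covariances in normal models. Our theorem carries any sign implied by such formulas at all variances over to log-concave, selected populations.

Our results also relate to three tools from probability. Efron (1965) shows that the conditional mean of each of several independent log-concave variables increases with their sum. We replace the sum by any number of linear combinations. Total positivity (Karlin and Rinott, 1980) signs covariances when all interactions are cooperative, which an equation with two causes can already prevent. The inequality of Brascamp and Lieb (1976) bounds a covariance matrix in the positive semidefinite order, but does not sign its off-diagonal entries. For our class of densities we obtain an equality of a similar form. To the best of our knowledge it is new.

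The proof borrows three ideas. Least squares is an average of exact fits (Jacobi, 1841). Duplicating a random vector creates symmetry (e.g. Lebowitz, 1974). Two extra dimensions cancel a determinant. The last is the dimensional reduction of Parisi and Sourlas (1979), developed by Brydges and Imbrie (2003) and, for hyperplane arrangements, by Helmuth (2016). Bezdek and Connelly (2002) use a related device in geometry.

Section 2 presents the theorem, and Section 3 specializes it to a normal population. Section 4 turns to Bayesian inference under interval beliefs. Section 5 gives examples, and Section 6 concludes. Proofs appear in the appendix.

## 2 The Averaging Theorem

We first define the model and its companions. We then give an integral identity for symmetric densities, and use it to restrict the moments of densities that need not be symmetric.

### 2.1 Model and Assumptions

**Assumption 1 (Model).** *Every variable, observed or not, is an affine function of a vector $e\in\mathbb R^d$. In the sampled population, $e$ has a density proportional to*

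$$\prod_{i=1}^n f_i(m_i'e),\qquad f_i=\exp(-V_i), \tag{2}$$

*where each $V_i:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous.*

Let $M$ be the matrix with rows $m_i'$. It has rank $d$ because (2) is integrable.

In the leading case $e$ is a vector of independent shocks, and the first $d$ factors are their densities. Normal, logistic, Laplace, extreme value, exponential and uniform shocks all qualify. Confounders are shocks that enter several equations, and measurement errors are shocks that enter one.

The remaining factors are selection rules: a unit is sampled with probability $\prod_{i>d}f_i(m_i'e)$. Each rule may be a threshold, an interval, a probit or a logit. Conditioning on the bin in which a variable falls adds one more interval rule.

The next assumption records anything that is known about magnitudes.

**Assumption 2 (Curvature).** *There are constants $0\le\underline\omega_i\le\overline\omega_i\le\infty$, with $\underline\omega_i<\infty$ and $\overline\omega_i>0$, such that $V_i(s)-\underline\omega_is^2/2$ is convex. If $\overline\omega_i<\infty$, then $V_i$ is finite and $\overline\omega_is^2/2-V_i(s)$ is convex.*

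The choice $\underline\omega_i=0$, $\overline\omega_i=\infty$ adds nothing to Assumption 1. The choice $\underline\omega_i=\overline\omega_i$ describes a normal shock with known variance. Define

$$\mathcal W=\{\omega\in(0,\infty)^n:\ \underline\omega_i\le\omega_i\le\overline\omega_i\text{ for all }i\}.$$

The controls are $\mathbf x=Ae$, where $A$ is $k\times d$ with rank $k\ge0$. Let $p$ be their density and $\mathcal T$ the interior of their support. For $t\in\mathcal T$, condition on $\mathbf x=t$ by restricting (2) to $\{Ae=t\}$, and put

$$g(t)=\mathbb E[e\mid\mathbf x=t],\qquad C(t)=\operatorname{Var}(e\mid \mathbf x=t).$$

These determine the conditional means and covariances of all variables in the model.

The *normal companion* with weights $\omega$ replaces each $f_i(s)$ by $\exp(-\omega_is^2/2)$. In the leading case, shock $i$ then has variance $1/\omega_i$, and rule $i$ becomes a control for $m_i'e$ measured with error variance $1/\omega_i$. Write

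$$K(\omega)=\sum_i\omega_im_im_i',\qquad \Sigma_\omega=K(\omega)^{-1},$$

$$P_\omega=(A\Sigma_\omega A')^{-1},\qquad G_\omega=\Sigma_\omega A'P_\omega,\qquad C_\omega=\Sigma_\omega-G_\omega A\Sigma_\omega .$$

Thus $G_\omega$ contains the companion's regression slopes and $C_\omega$ its partial covariances.

### 2.2 A Convenient Representation

For $S\subseteq\{1,\dots,n\}$, let $M_S$ contain the rows of $M$ in $S$, and let $\omega^S=\prod_{i\in S}\omega_i$. When $|S|=d-1$, let $v_S$ be the vector whose $j$th entry is $(-1)^j$ times the determinant of $M_S$ without column $j$. It spans the kernel of $M_S$ if $M_S$ has rank $d-1$, and is zero otherwise. For any $c\in\mathbb R^n$, the Cauchy–Binet formula and Cramer's rule give

$$\begin{aligned}
\det K(\omega)&=\sum_B\omega^B(\det M_B)^2,\\
\operatorname{adj}K(\omega)\,M'\operatorname{diag}(\omega)c&=\sum_B\omega^B(\det M_B)^2M_B^{-1}c_B,\\
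\operatorname{adj}K(\omega)&=\sum_{|S|=d-1}\omega^Sv_Sv_S',
\end{aligned}\tag{3}$$

where $B$ ranges over the sets of $d$ rows for which $M_B$ is invertible.

These classical formulas reduce the companions to finitely many objects. An *elementary direction* is a nonzero vector $\ell$ that is determined up to scale by $A\ell=0$ together with some of the equations $m_i'\ell=0$. A *basic slope* is a matrix that maps $t$ to the unique solution of $Ae=t$, $M_Be=0$, where now $|B|=d-k$. In both cases we hold fixed as many shocks and indices as possible and trace the movement of the rest.

**Lemma 1.** *Each $G_\omega$ is a convex combination of the basic slopes. Each $C_\omega$ is a positive multiple of $\sum_{|S|=d-k-1}\omega^S\ell_S\ell_S'$. The vectors $\ell_S$ do not depend on $\omega$, and the nonzero ones are, up to scale, exactly the elementary directions.*

The next lemma extends (3) to non-normal factors that are symmetric. The monomials $\omega^S$ are replaced by integrals, and the coefficients stay the same.

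**Lemma 2.** *Let $M$ have rank $d$ and let $c\in\mathbb R^n$. Let $\phi_1,\dots,\phi_n$ be continuously differentiable on $[0,\infty)$, with $\phi_i$ and $\phi_i'$ decaying exponentially. Define $\Phi(\theta)=\prod_i\phi_i\big((m_i'\theta-c_i)^2\big)$ and*

$$I_S=\frac1{(2\pi)^d}\int_{\mathbb R^{3d}}\prod_{i\in S}\big[-2\phi_i'(q_i)\big]\prod_{i\notin S}\phi_i(q_i)\,d\theta_1\,d\theta_2\,d\theta_3,$$

*where $q_i=(m_i'\theta_1-c_i)^2+(m_i'\theta_2)^2+(m_i'\theta_3)^2$. Then*

$$\int\Phi\,d\theta=\sum_BI_B(\det M_B)^2,\qquad \int\theta\,\Phi\,d\theta=\sum_BI_B(\det M_B)^2M_B^{-1}c_B, \tag{4}$$

*and, if $c=0$,*

$$\int\theta\theta'\,\Phi\,d\theta=\sum_{|S|=d-1}I_S\,v_Sv_S'. \tag{5}$$

No factor is differentiated more than once, because no $\omega_i$ appears squared in (3). Hence every $I_S$ is nonnegative when the $\phi_i$ are nonincreasing.

### 2.3 Joint Restrictions

The factors in (2) need not be symmetric. Consider, however, two independent copies of $e$. Given their midpoint, their difference has a density with symmetric factors, and log-concavity makes each factor decrease away from zero. Lemma 2 then yields an exact representation.

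Call the model *regular* if each $V_i$ is twice continuously differentiable and $0<\underline\omega_i\le\overline\omega_i<\infty$.

**Proposition 1.** *In a regular model, for each $t$ there is a probability distribution $\nu_t$ on $\mathcal W$ such that*

$$C(t)=\int C_\omega\,d\nu_t,\qquad Dg(t)=\int G_\omega\,d\nu_t,\qquad -\nabla^2\log p(t)=\int P_\omega\,d\nu_t .$$

Without controls this reads $\operatorname{Var}(e)=\int K(\omega)^{-1}d\nu$. One distribution serves for every entry of the matrix, so restrictions that link several covariances are preserved. Passing to the limit admits thresholds and bounded supports.

**Theorem 1.** *Under Assumptions 1 and 2:*

*(i) For every $t\in\mathcal T$, the matrix $C(t)$ lies in the closed convex hull of $\{C_\omega:\omega\in\mathcal W\}$.*

*(ii) The function $g$ is Lipschitz on $\mathcal T$. Wherever it is differentiable, $Dg(t)$ lies in the closed convex hull of $\{G_\omega:\omega\in\mathcal W\}$.*

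*Given $M$, $A$ and the curvature bounds, neither hull can be replaced by a smaller closed convex set. In particular, $C(t)$ is a nonnegative combination of the matrices $\ell\ell'$ over elementary directions $\ell$, and $Dg(t)$ is a convex combination of the basic slopes.*

For independent shocks and $A=(1,\dots,1)$, the basic slopes are the unit vectors. Part (ii) then says that each $\mathbb E[e_i\mid\sum_je_j=t]$ has slope in $[0,1]$, as Efron (1965) showed.

Theorem 1 covers the beliefs used with model (1). Define variances and covariances *net of controls* from the matrix $\mathbb E[C(\mathbf x)]$. The IV estimand with flexible controls is

$$b=\frac{\mathbb E[\operatorname{Cov}(z,y\mid\mathbf x)]}{\mathbb E[\operatorname{Cov}(z,T\mid\mathbf x)]}. \tag{6}$$

Setting $z=T$ gives least squares. Throughout, we assume that the ratios under discussion have nonzero denominators.

**Corollary 1.** *Under Assumptions 1 and 2, each of the following restrictions holds in the sampled population, net of controls, if it holds in every companion $\omega\in\mathcal W$:*

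*(i) a variance ratio, such as $\operatorname{Var}(T^*)/\operatorname{Var}(T)$, lies in a given closed interval;*

*(ii) a correlation, such as $\operatorname{Cor}(T^*,u)$ or $\operatorname{Cor}(z,u)$, lies in a given closed interval containing zero;*

*(iii) the first stage in (6) is positive and $b$ lies in a given closed interval.*

For signs we can say more. Write $\ell(X)$ for the change in the variable $X$ when $e$ moves by $\ell$.

**Corollary 2.** *Fix $M$, $A$ and two variables $X_1,X_2$. The following are equivalent.*

*(a) The partial covariance of $X_1$ and $X_2$ is nonnegative in every companion $\omega\in(0,\infty)^n$.*

*(b) $\ell(X_1)\,\ell(X_2)\ge0$ for every elementary direction $\ell$.*

*(c) $\operatorname{Cov}\big(h_1(X_1),h_2(X_2)\mid\mathbf x=t\big)\ge0$ in every model satisfying Assumption 1, at every $t\in\mathcal T$, for all nondecreasing $h_1,h_2$ with finite conditional variances.*

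Condition (b) is a finite check that involves no distributions. Condition (c) covers indicators. It therefore signs the endogeneity of a binary treatment $T^*=\mathbf 1\{X_1>0\}$ from a calculation with its latent index.

The following elementary converse shows that the shape restriction is needed.

**Proposition 2.** *Let $T=T^*+w$, where $T^*\sim N(0,\sigma^2)$ is independent of $w$. Suppose that $w$ is not constant and has no log-concave density. Then, for some $\sigma$, the function $\mathbb E[T^*\mid T=t]$ has negative slope at some $t$.*

Every companion of this model has a positive slope. Admitting even one further nondegenerate shock distribution would thus make Theorem 1 false.

## 3 The Case of a Normal Population

Suppose that $e\sim N(0,I_d)$ before selection, so that the variables are jointly normal with an arbitrary covariance matrix. Let $J$ indices $s_1'e,\dots,s_J'e$ be subject to log-concave selection rules. For $H\subseteq\{1,\dots,J\}$, define

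$$C_H=\operatorname{Var}\big(e\mid \mathbf x,\ (s_j'e)_{j\in H}\big),$$

computed in the unselected population.

**Theorem 2.** *For every $t\in\mathcal T$, the matrix $C(t)$ is a convex combination of the $2^J$ matrices $C_H$. Conversely, each $C_H$ is a limit of $\mathbb E[C(\mathbf x)]$ under one-sided threshold rules on a subset of the indices.*

Let $b_H$ be the IV estimand in the unselected population when the indices in $H$ are added as linear controls.

**Corollary 3.** *Suppose that each of the $J$ indices is subject to a selection rule, or is binned and controlled for through its bin, or both. Compute (6) conditional on $\mathbf x$ and all of the bins. If the $2^J$ first stages are positive, then $b$ is a weighted average of the $b_H$, so that*

$$\min_Hb_H\le b\le\max_Hb_H .$$

*When the rules are unknown, these bounds cannot be improved.*

For least squares, the first-stage condition says only that $T$ is not a linear function of the controls and the indices. The bias from several hurdles is therefore no worse than the bias from some set of "bad controls." Likewise, adjusting for several categorized confounders gives an average of the results from adjusting exactly for subsets of them. Neither statement requires knowledge of the cutoffs.

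## 4 Elicitation and Inference

Densities of the form (2) also arise as posteriors. Suppose that there are $d$ treatment effects $\beta$ and $n$ moment conditions, whose violations are

$$\gamma=c-M\beta .$$

Here $c$ and $M$ are reduced form quantities, and $M$ has rank $d$ and no zero row. Model (1) with classical error of reliability $\kappa$ has this form. After projecting out the controls,

$$\operatorname{Cov}(z,u)=\operatorname{Cov}(z,y)-\beta\operatorname{Cov}(z,T),\qquad \operatorname{Cov}(T^*,u)=\operatorname{Cov}(T,y)-\beta\kappa\operatorname{Var}(T).$$

Place independent priors $f_i$ on the violations, in the spirit of Conley, Hansen and Rossi (2012), and a flat prior on $\beta$. Given the reduced form, the posterior is proportional to $\prod_if_i(c_i-m_i'\beta)$.

If each $f_i$ is uniform on an interval, this is the uniform distribution on the part of the identified set that satisfies the researcher's restrictions. It is the analogue of the reference prior of DiTraglia and García-Jimeno (2021), with beliefs stated about covariances rather than correlations. Data on the reduced form never overturn such a prior, so one would like to know how much its shape can matter.

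**Theorem 3.** *Let each $f_i$ be symmetric and unimodal about $\gamma_i^0$. Suppose that the posterior is proper and has a finite mean.*

*(i) The posterior mean of $\beta$ is a convex combination of the just-identified estimands*

$$\beta_B=M_B^{-1}(c_B-\gamma_B^0).$$

*Each $\beta_B$ is a limit of posterior means under uniform priors on intervals.*

*(ii) Suppose instead that we observe $\widehat c\sim N(M\beta+\gamma,\Omega)$, with $M$ and the positive definite matrix $\Omega$ known. Then the posterior mean of $\beta$ is a convex combination of the efficient GMM estimators that impose $\gamma_H=\gamma_H^0$, over the sets $H$ for which $M_H$ has rank $d$.*

Leamer and Chamberlain (1976) obtain this kind of averaging for normal priors, and it extends to scale mixtures of normals by conditioning. Theorem 3 covers all symmetric unimodal priors, including the intervals that are easiest to elicit. Log-concavity is not required.

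Part (i) is elementary for one treatment. For several, it settles the robustness question for the posterior mean. As the widths and shapes of the priors vary, the infimum and supremum of the posterior mean of any linear combination of $\beta$ are its extreme values over the $\beta_B$. Masten and Poirier (2021) reach a range of just-identified estimands by a different route, through minimal relaxations of a falsified model.

## 5 Examples

### 5.1 Selection on Both the Treatment and the Outcome

Let $z,a,v,\varepsilon,w$ be independent and log-concave, and let

$$T^*=z+a+v,\qquad u=\lambda a+\varepsilon,\qquad y=\beta T^*+u,\qquad T=T^*+w,$$

with $\beta,\lambda>0$. The instrument is valid in the population. Units are sampled only if they pass one rule based on $T^*$ and another based on $y$. The error $w$ remains independent of the other shocks, so we may set it aside.

Only the elementary directions that move $z$ matter for covariances with $z$. Normalize them by $\ell(z)=1$. Each holds at least three of $a,v,\varepsilon,T^*,y$ fixed:

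| Held fixed | $\ell(T^*)$ | $\ell(u)$ | $\ell(y)$ |
|---|---|---|---|
| $v,a,\varepsilon$ | $1$ | $0$ | $\beta$ |
| $v,a,y$ | $1$ | $-\beta$ | $0$ |
| $v,\varepsilon,y$ | $\lambda/(\beta+\lambda)$ | $-\beta\lambda/(\beta+\lambda)$ | $0$ |
| $v,\varepsilon,T^*$ | $0$ | $-\lambda$ | $-\lambda$ |
| any other feasible triple | $0$ | $0$ | $0$ |

By Corollary 2, the sample has $\operatorname{Cov}(z,T)\ge0$ and $\operatorname{Cov}(z,u)\le0$. The researcher may impose this sign on the invalidity of her instrument, and the IV estimand is a lower bound for $\beta$. This holds for all log-concave shocks and rules.

If selection depends on $y$ alone, the fourth row disappears, and the IV estimand lies in $[0,\beta]$. With both rules, that row shows that the estimand can be negative.

### 5.2 Linear Controls

The controls in (6) must enter flexibly. Let $x,e_1,e_2$ be independent standard normal variables, put $X_j=x+e_j$, and select on $X_1>0$ and $X_2>0$. Given $x$, the two variables are independent, both in the sample and in every companion.

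In the sample, however, they have the same *nonlinear* conditional mean given $x$. Their residuals from linear regressions on $x$ are therefore positively correlated. After selection, linear controls can create a bias that no companion displays.

## 6 Conclusion and Extensions

In a linear model with log-concave shocks and selection rules, any closed convex restriction on partial covariances or slopes that holds in all normal companions also holds in the sampled population. Researchers may therefore derive their sign and interval beliefs from normal theory, provided that they allow the variances to range freely within the curvature bounds and control flexibly.

The theorem justifies such beliefs, but it does not by itself identify a causal effect. It also leaves some cases open. It says nothing about non-convex restrictions, such as the sign of an IV estimand whose first stage changes sign across companions. Theorem 3 does not cover priors on correlations, for which the identified set is curved. Both would be useful extensions.

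## Appendix A: Proofs

**Proof of Lemma 1.** The case $k=d$ is trivial. Otherwise let the columns of $N$ be a basis of $\ker A$, and let $A^+$ be a right inverse of $A$. On $\{Ae=t\}$ write $e=A^+t+N\theta$.

In the companion, $\theta$ is conditionally normal with precision $N'K(\omega)N$. Its mean is the weighted least squares coefficient for design $MN$ and response $-MA^+t$. Apply (3) with $MN$ in place of $M$. The first two identities express $G_\omega$ as a convex combination of the basic slopes, since the weights do not depend on $t$. The third gives the formula for $C_\omega=N[N'K(\omega)N]^{-1}N'$, with $\ell_S=Nv_S$. ∎

**Proof of Lemma 2.** First let $\phi_i(q)=\exp(-\omega_iq/2)$ with $\omega_i>0$. Then $-2\phi_i'=\omega_i\phi_i$. The integrals over $\theta_2$ and $\theta_3$ each equal $(2\pi)^{d/2}\det K(\omega)^{-1/2}$, so

$$I_S=\frac{\omega^S}{\det K(\omega)}\int\Phi\,d\theta .$$

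Here $\Phi$ is proportional to a normal density with mean $K(\omega)^{-1}M'\operatorname{diag}(\omega)c$ and variance $K(\omega)^{-1}$. Thus (4) and (5) follow from (3).

Both sides of (4) and (5) are linear in each $\phi_i$ separately. The identities therefore hold whenever each $\phi_i$ is a finite linear combination of decaying exponentials, with coefficients of either sign.

For the general case, choose $a>0$ such that $\exp(aq)\phi_i'(q)\to0$ for every $i$. On continuously differentiable functions that vanish at infinity, define $\|\phi\|=\sup_q\exp(aq)|\phi'(q)|$. Then

$$|\phi'(q)|\le\|\phi\|\exp(-aq),\qquad |\phi(q)|\le a^{-1}\|\phi\|\exp(-aq).$$

Because $M$ has rank $d$, every integrand in the lemma is bounded by $\prod_i\|\phi_i\|$ times a fixed integrable function. Both sides of each identity are thus continuous multilinear forms in this norm.

As a function of $r=\exp(-q)$, the quantity $\exp(aq)\phi_i'(q)$ is continuous on $[0,1]$ and vanishes at $r=0$. By the Weierstrass theorem it is a uniform limit of polynomials in $r$ with no constant term. Integrating from infinity, $\phi_i$ is a limit in $\|\cdot\|$ of linear combinations of $\exp(-(a+j)q)$, $j\ge1$. The identities pass to the limit. ∎

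**Proof of Proposition 1.** The first step treats the case without controls. Let $e,\widetilde e$ be independent with density (2), and put

$$\bar e=(e+\widetilde e)/2,\qquad \theta=(e-\widetilde e)/\sqrt2 .$$

Then $\operatorname{Var}(e)=\mathbb E[\theta\theta']$. Given $\bar e$, the density of $\theta$ is proportional to $\prod_i\phi_i\big((m_i'\theta)^2\big)$, where

$$\phi_i(q)=\exp\{-V_i(a_i+r)-V_i(a_i-r)\},\qquad a_i=m_i'\bar e,\quad r=\sqrt{q/2}.$$

Differentiating,

$$\omega_i(q):=\frac{-2\phi_i'(q)}{\phi_i(q)}=\frac{V_i'(a_i+r)-V_i'(a_i-r)}{2r}\in[\underline\omega_i,\overline\omega_i].$$

This extends continuously to $q=0$, with value $V_i''(a_i)$. Since $0<\underline\omega_i\le\overline\omega_i<\infty$, both $\phi_i$ and $\phi_i'$ decay exponentially. Lemma 2 therefore applies with $c=0$.

Write $\omega=(\omega_i(q_i))_{i\le n}$, which is a function of $(\theta_1,\theta_2,\theta_3)$ with values in $\mathcal W$. The integrand of $I_S$ is $\omega^S\prod_i\phi_i(q_i)$. Divide (5) by the first identity in (4), and use (3) to sum under the integral signs:

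$$\mathbb E[\theta\theta'\mid\bar e]=\frac{\int_{\mathbb R^{3d}}\operatorname{adj}K(\omega)\prod_i\phi_i(q_i)}{\int_{\mathbb R^{3d}}\det K(\omega)\prod_i\phi_i(q_i)} .$$

The right side is the mean of $K(\omega)^{-1}$ under the probability density on $\mathbb R^{3d}$ proportional to $\det K(\omega)\prod_i\phi_i(q_i)$. Averaging over $\bar e$ gives a distribution $\nu$ on $\mathcal W$ with

$$\operatorname{Var}(e)=\int K(\omega)^{-1}\,d\nu. \tag{A.1}$$

The second step conditions on noisy controls $\mathbf x_\sigma=Ae+\sigma\xi$, where $\xi\sim N(0,I_k)$ is independent of $e$. Let $p_\sigma,g_\sigma,C_\sigma$ be the corresponding versions of $p,g,C$. Conditioning on $\mathbf x_\sigma=t$ multiplies (2) by $\exp(-|Ae-t|^2/2\sigma^2)$. This adds $k$ factors whose curvature is exactly $\sigma^{-2}$. By (A.1), there is a distribution $\nu_{t,\sigma}$ on $\mathcal W$ with

$$C_\sigma(t)=\int\big[K(\omega)+\sigma^{-2}A'A\big]^{-1}d\nu_{t,\sigma}.$$

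Differentiating the integrals that define $g_\sigma$ and $p_\sigma$ gives

$$Dg_\sigma=\sigma^{-2}C_\sigma A',\qquad -\nabla^2\log p_\sigma=\sigma^{-2}I_k-\sigma^{-4}AC_\sigma A'.$$

Put $P_{\omega,\sigma}=(A\Sigma_\omega A'+\sigma^2I_k)^{-1}$. By the Woodbury identity,

$$\big(C_\sigma,\ Dg_\sigma,\ -\nabla^2\log p_\sigma\big)(t)=\int\big(\Sigma_\omega-\Sigma_\omega A'P_{\omega,\sigma}A\Sigma_\omega,\ \ \Sigma_\omega A'P_{\omega,\sigma},\ \ P_{\omega,\sigma}\big)\,d\nu_{t,\sigma}. \tag{A.2}$$

The final step lets $\sigma\to0$. In a regular model, the density and its first two derivatives are bounded by a polynomial times a normal density. Its integrals against $1$, $e$ and $ee'$ over $\{Ae=t\}$ are therefore bounded functions of $t$ with two bounded continuous derivatives. Their noisy counterparts are their convolutions with $N(0,\sigma^2I_k)$. Since $p(t)>0$, the left side of (A.2) converges to $(C,Dg,-\nabla^2\log p)(t)$.

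The integrand on the right converges to $(C_\omega,G_\omega,P_\omega)$ uniformly on the compact set $\mathcal W$. Any weak limit point of $\nu_{t,\sigma}$ can serve as $\nu_t$. ∎

**Lemma A.1.** *Under Assumptions 1 and 2 there are regular models $(V_i^\epsilon)$, with the same $M$ and with $\mathcal W^\epsilon\subseteq\mathcal W$, such that $\exp\{-\sum_iV_i^\epsilon(m_i'e)\}$ converges pointwise to (2) as $\epsilon\downarrow0$. For small $\epsilon$ these functions are bounded by $a_1\exp(-a_2|e|)$, where $a_1,a_2>0$ do not depend on $\epsilon$.*

**Proof.** Let $R_i(s)=V_i(s)-\underline\omega_is^2/2$ and $L_i=\overline\omega_i-\underline\omega_i$. If $L_i=0$, then $V_i$ is a quadratic with positive curvature, and we set $R_i^\epsilon=R_i$ and $V_i^\epsilon=V_i$. Otherwise take the Moreau envelope

$$R_i^\epsilon(s)=\min_r\{R_i(r)+(s-r)^2/2\epsilon\}.$$

It is finite and convex, and it increases to $R_i$ as $\epsilon\downarrow0$. Its convex conjugate is that of $R_i$ plus $\epsilon s^2/2$. Its derivative is therefore Lipschitz with constant $(\epsilon+1/L_i)^{-1}$, which is less than $L_i$ and at most $1/\epsilon$. Define

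$$V_i^\epsilon(s)=(\underline\omega_i+\delta)s^2/2+\mathbb E\,R_i^\epsilon(s+\epsilon Z),\qquad Z\sim N(0,1).$$

Choose $\delta\in(0,\epsilon]$ small enough that the second derivative lies in a compact subinterval of $[\underline\omega_i,\overline\omega_i]\cap(0,\infty)$. The smoothing raises $R_i^\epsilon$ by an amount between $0$ and $\epsilon/2$. Hence $V_i^\epsilon\to V_i$ pointwise.

For the bound, let $F(e)=\sum_iV_i(m_i'e)$ and

$$F_\epsilon(e)=\sum_i\big[\underline\omega_i(m_i'e)^2/2+R_i^\epsilon(m_i'e)\big]\le\sum_iV_i^\epsilon(m_i'e).$$

The convex function $F$ has bounded sublevel sets, because $\exp(-F)$ has a finite, positive integral. Pick $e_0$ with $F(e_0)<\infty$, and a sphere centered at $e_0$ on which $F>F(e_0)+1$.

The $F_\epsilon$ are continuous and increase to $F$. By compactness, some $F_{\epsilon_0}$ exceeds $F(e_0)+1\ge F_{\epsilon_0}(e_0)+1$ on the whole sphere. By convexity it grows at least linearly in $|e|$. It is a lower bound for $F_\epsilon$ whenever $\epsilon\le\epsilon_0$. ∎

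**Proof of Theorem 1.** Let $g^\epsilon$ and $C^\epsilon$ belong to the models of Lemma A.1. The density $p$ is log-concave, so it is positive on $\mathcal T$. Dominated convergence on $\{Ae=t\}$ then gives $C^\epsilon(t)\to C(t)$ and $g^\epsilon(t)\to g(t)$ for every $t\in\mathcal T$. Part (i) follows from Proposition 1.

Let $\mathcal G$ be the hull in part (ii). It is bounded by Lemma 1, and it contains every $Dg^\epsilon(t)$ by Proposition 1. The $g^\epsilon$ are therefore uniformly Lipschitz. It follows that $g$ is Lipschitz and that the convergence is locally uniform on $\mathcal T$.

Let $\rho_h(s)=h^{-k}\rho(s/h)$, where $\rho$ is a smooth probability density with compact support. For $t\in\mathcal T$ and small $h$,

$$D(g*\rho_h)(t)=\lim_{\epsilon\downarrow0}\,(Dg^\epsilon*\rho_h)(t)\in\mathcal G .$$

If $g$ is differentiable at $t$, the left side tends to $Dg(t)$ as $h\to0$. This proves (ii).

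Each companion satisfies Assumptions 1 and 2, so neither hull can be reduced. The last assertion follows from Lemma 1, since finitely generated cones and polytopes are closed. ∎

**Proof of Corollary 1.** We have $\mathbf x\in\mathcal T$ almost surely, so $\mathbb E[C(\mathbf x)]$ lies in the hull of Theorem 1(i). It remains to express each restriction as a closed convex condition on a covariance matrix with entries $\sigma_{ij}$.

Restriction (i) consists of linear inequalities. Restriction (ii) has the form

$$-r_1\sqrt{\sigma_{11}\sigma_{22}}\le\sigma_{12}\le r_2\sqrt{\sigma_{11}\sigma_{22}},\qquad r_1,r_2\ge0,$$

which is convex because the geometric mean is concave. For (iii), with interval $[\underline b,\overline b]$, every companion satisfies $\sigma_{zT}\ge0$ and $\underline b\,\sigma_{zT}\le\sigma_{zy}\le\overline b\,\sigma_{zT}$, where an inequality with an infinite endpoint is omitted. These linear inequalities transfer, and the first stage is nonzero by assumption. ∎

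**Proof of Corollary 2.** By Lemma 1, the partial covariance in a companion has the sign of $\sum_S\omega^S\ell_S(X_1)\ell_S(X_2)$. Thus (b) implies (a). Conversely, set $\omega_i=L$ on a given $S$ and $\omega_i=1$ elsewhere. All sets in the sum have the same size, so the term for $S$, if nonzero, dominates as $L\to\infty$. Thus (a) implies (b). Clearly (c) implies (a).

Assume (a). The conditional law given $\mathbf x=t$ is again of the form (2), in coordinates on $\{Ae=t\}$, and its companions give $X_1$ and $X_2$ the covariances in (a). We may therefore suppose that there are no controls.

If the linear parts of $X_1$ and $X_2$ are dependent, then either one variable is constant or, by (a), each is an increasing function of the other. In both cases (c) holds.

Otherwise apply Proposition 1 to the models of Lemma A.1, taking those linear parts as the rows of $A$. Each $P_\omega$ is the inverse of a $2\times2$ covariance matrix with nonnegative off-diagonal entry, so $(P_\omega)_{12}\le0$. The joint density of $(X_1,X_2)$ therefore satisfies $\partial_1\partial_2\log p^\epsilon\ge0$.

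A bivariate density with this property gives a nonnegative covariance to all bounded nondecreasing $h_1(X_1)$ and $h_2(X_2)$ (Lehmann, 1966). The densities in Lemma A.1 converge in $L^1$, so the inequality holds in the limit. Truncation extends it to functions with finite variance. ∎

**Proof of Proposition 2.** Let $p_\sigma$ be the density of $T$. Differentiating the normal kernel gives

$$\mathbb E[T^*\mid T=t]=-\sigma^2(\log p_\sigma)'(t).$$

If the slope were nonnegative for all $t$ and $\sigma$, every $p_\sigma$ would be log-concave. These laws converge weakly to that of $w$ as $\sigma\to0$. A weak limit of log-concave laws on $\mathbb R$ is a point mass or has a log-concave density (see Saumard and Wellner, 2014). This contradicts the hypothesis. ∎

**Proof of Theorem 2.** Apply Theorem 1 with $\underline\omega_i=\overline\omega_i=1$ for the $d$ shocks, and with no bounds for the rules. Then $C_\omega$ is the variance of a standard normal $e$ given $\mathbf x$ and $J$ independent noisy measures of the indices.

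Fix $j$, and let $Q$ be the variance given all of this information except the $j$th measure. Adding that measure gives

$$Q-\frac{Qs_js_j'Q}{s_j'Qs_j+1/\omega_j}=(1-\alpha)Q+\alpha\Big(Q-\frac{Qs_js_j'Q}{s_j'Qs_j}\Big),\qquad \alpha=\frac{s_j'Qs_j}{s_j'Qs_j+1/\omega_j}.$$

If $s_j'Qs_j=0$, the measure changes nothing. In either case, a noisy measure yields a convex combination of no measure and an exact one. Repeating this for each index, within each resulting term, shows that $C_\omega$ lies in the convex hull of the $C_H$. That hull is closed, which proves the first claim.

For the converse, drop redundant indices from $H$ so that the remaining ones, collected in a vector $\zeta$, have a nonsingular variance $\Xi$. This does not change $C_H$. Select on $\zeta\ge L\,\Xi\mathbf 1$ coordinatewise. The excess $r=\zeta-L\,\Xi\mathbf 1$ has density proportional to $\exp(-L\mathbf 1'r-r'\Xi^{-1}r/2)$ on the positive orthant. Rescaling $r$ by $L$ and using dominated convergence shows that the variance of $\zeta$ after selection is $O(L^{-2})$.

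Selection leaves the law of $e$ given $(\mathbf x,\zeta)$ unchanged. By the law of total variance,

$$C(\mathbf x)=C_H+\Gamma\operatorname{Var}(\zeta\mid\mathbf x)\Gamma'$$

for a matrix $\Gamma$ that does not depend on $L$. Since $\mathbb E[\operatorname{Var}(\zeta\mid\mathbf x)]\preceq\operatorname{Var}(\zeta)\to0$, we obtain $\mathbb E[C(\mathbf x)]\to C_H$. ∎

**Proof of Corollary 3.** Within each cell of the bins, every index carries a log-concave factor, so Theorem 2 applies. Averaging over the cells and over $\mathbf x$ gives a matrix $\sum_H\alpha_HC_H$, for some probability weights $\alpha_H$.

Let $\sigma_H>0$ be the covariance of $z$ and $T$ under $C_H$. Then

$$b=\frac{\sum_H\alpha_H\sigma_Hb_H}{\sum_H\alpha_H\sigma_H}.$$

By the converse in Theorem 2, $b$ can be brought arbitrarily close to any $b_H$. ∎

**Proof of Theorem 3.** Write $f_i(\gamma_i)=\phi_i\big((\gamma_i-\gamma_i^0)^2\big)$, with $\phi_i$ nonincreasing. We first reduce to smooth $\phi_i$ with compact support. Replace $\phi_i$ by $\min(\phi_i,L)\mathbf 1_{[0,L]}$, and average it over $[q,q+1/L]$ with a smooth kernel. The result is smooth, nonincreasing and no larger than $\phi_i$, and it converges to $\phi_i$ almost everywhere as $L\to\infty$. The posterior means converge by dominated convergence, and the two convex hulls in the theorem are closed.

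For (i), apply (4) with $c-\gamma^0$ in place of $c$. The posterior mean is

$$\frac{\sum_BI_B(\det M_B)^2\beta_B}{\sum_BI_B(\det M_B)^2},\qquad I_B\ge0 .$$

To approach a given $\beta_B$, shrink the intervals for $i\in B$ to their centers. Keep the other intervals wide enough to contain $c_i-m_i'\beta_B$ in their interiors.

For (ii), take $\theta=(\beta,\gamma)$. The posterior has $n$ prior factors, and $n$ standard normal factors in the coordinates of $\Omega^{-1/2}(\widehat c-M\beta-\gamma)$. The stacked matrix of rows has rank $d+n$. The normal factors satisfy $-2\phi'=\phi$, so $I_B$ depends only on the set $H$ of prior factors in $B$. Call this value $I_H\ge0$.

Group the terms of (3) and (4) by $H$, giving weight one to the normal factors. This produces numbers $\Delta_H\ge0$ and vectors $\theta_H$ such that the posterior mean and the weighted least squares solution are, respectively,

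$$\frac{\sum_HI_H\Delta_H\theta_H}{\sum_HI_H\Delta_H}\qquad\text{and}\qquad\frac{\sum_H\omega^H\Delta_H\theta_H}{\sum_H\omega^H\Delta_H}.$$

Fix $H$ with $\Delta_H>0$. Set the prior weights to $L$ on $H$ and to zero elsewhere. The least squares solution is then unique, so $M_H$ has rank $d$, and the solution tends to $\theta_H$ as $L\to\infty$.

Minimizing over $\gamma$ first shows that its $\beta$ component is the GMM estimator for the moments $\widehat c_H-\gamma_H^0-M_H\beta$, with weight matrix $(\Omega_{HH}+I/L)^{-1}$. In the limit this is the efficient GMM estimator for $H$. ∎
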